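# One, Two, Three States: The Complexity of Planning with History-Dependent Dynamic Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A logistic dynamic contextual MDP pairs a Markov state with a context drawn from a softmax of discounted past features. We ask how many Markov states an efficient planner can afford when the contexts are many and the memory is long. For features below an absolute constant, the answer is a trichotomy. With one state there is a polynomial-time approximation scheme. With two states quasi-polynomial time suffices, and under the Exponential Time Hypothesis it is necessary. With three states it is NP-hard to tell whether the optimal average reward is close to 0 or close to 1, however weak the features are. Our algorithms plan pessimistically over a small random sample of the past. They extend to unknown models using polynomially many episodes.

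## 1 Introduction

What a user wants from a recommender depends on a long sequence of earlier interactions, each of which matters only slightly. Tennenholtz, Merlis, Shani, Mladenov and Boutilier (2023) model this with *logistic dynamic contextual MDPs* (DCMDPs). The environment has a Markov *state* and a history-dependent *context*, whose logits aggregate features of past steps. Their regret bounds are polynomial in the size of the model, a norm bound on the features, and a saturation constant $\kappa$.

Computation is less well understood. Their threshold rule makes each optimistic backup cheap, but their dynamic program ranges over the confidence intervals generated by all histories, and there can be exponentially many. Discretizing the logits takes time exponential in the number of contexts. Truncating the history takes time exponential in the memory length. None of these methods is efficient when both quantities are large.

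One might expect weak features to remove the difficulty, and the number of states to enter only polynomially, as it does in tabular planning. We show that the number of states determines the complexity. The reason is that a state machine which reads contexts can amplify a small bias in their distribution and write the result back into the memory. Three states give unlimited amplification. Two states give only a constant factor, even under optimal control.

We make three contributions. (1) We give a planner that runs in polynomial time with one state and in quasi-polynomial time with two, for any number of contexts and any memory length. (2) We prove a nearly matching lower bound for two states, and we show that every nontrivial approximation is NP-hard for three. (3) We carry these results over to learning. In particular, the known regret bounds for logistic DCMDPs cannot be attained in polynomial time unless $\mathsf{NP}=\mathsf{RP}$.

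## 2 Logistic DCMDPs and the Trichotomy

There are $S$ states, $A$ actions and $X$ contexts. An episode lasts $H$ steps and begins at a fixed state $s_1$. For a history discount $\alpha\in[0,1]$, let $W_h=\sum_{t=0}^{h-1}\alpha^t$. We call $W=W_H$ the *memory length*.

At step $h$ the agent chooses $a_h$ and then observes a context $x_h\sim z(\sigma_h)$, where $z_x(u)=e^{u_x}/\sum_ye^{u_y}$. It receives $r_h(s_h,a_h,x_h)\in[0,1]$ and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h,x_h)$. The logits evolve as
$$\sigma_1=f_0/W,\qquad \sigma_{h+1}=\alpha\sigma_h+f_h(s_h,a_h,x_h)/W .$$
All feature vectors lie in $[-B,B]^X$, and hence so do all logits. We call $B$ the *feature strength*.

This is the model of Tennenholtz et al. (2023) with $X=M+1$. Their temperature $1/H_\alpha$ is within a factor of two of $1/W$. They fix the last logit at zero, which one obtains by subtracting the last coordinate. For $B\le1$, their constant $\kappa$ is $O(X^2)$.

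Let $N=HSAX$. Let $V^\pi$ be the expected total reward of a history-dependent policy $\pi$, and let $V^*$ be its maximum. An *$\varepsilon$-planner* receives the model and returns an estimate of $V^*$ within $\varepsilon H$, together with a policy satisfying $V^\pi\ge V^*-\varepsilon H$. Inputs are rational. We describe algorithms in real arithmetic; our backups are nonexpansive, so polynomially many bits suffice.

**Theorem 2.1 (Trichotomy).** *Fix $0<B\le1/25$.*

1. *For $S=1$, there is an $\varepsilon$-planner with running time $N^{O(1/\varepsilon^2)}$.*
2. *For $S=2$, there is an $\varepsilon$-planner with running time $N^{O(\log(N/\varepsilon)/\varepsilon^2)}$. Under the Exponential Time Hypothesis (ETH), there are constants $\varepsilon,C>0$ for which none runs in time $N^{\log N/(\log\log N)^C}$.*
3. *For $S=3$ and every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $V^*\ge(1-\varepsilon)H$ from $V^*\le\varepsilon H$.*

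The theorem combines Theorems 3.5, 4.1 and 4.2. Some bound on $B$ is necessary: part 1 extends to every $B<1$, and it fails for every $B>1$ unless $\mathsf P=\mathsf{NP}$ (Proposition 4.3).

**Value functions.** We write $\mathrm{TV}$ for total variation distance and $\operatorname{osc}(u)=\max_xu_x-\min_xu_x$. For $\sigma$ in $\mathcal D_h=\{\sigma:\|\sigma\|_\infty\le BW_h/W\}$, set $V_{H+1}=0$ and
$$Q_h(s,\sigma,a,x)=r_h(s,a,x)+\sum_{s'}P_h(s'\mid s,a,x)\,V_{h+1}\big(s',\alpha\sigma+f_h(s,a,x)/W\big),$$
$$V_h(s,\sigma)=\max_a\,\langle z(\sigma),Q_h(s,\sigma,a,\cdot)\rangle .$$
Then $V^*=V_1(s_1,\sigma_1)$. Fix a maximizer $a^*_h(s,\sigma)$, and let $Q^*_h(s,\sigma)\in[0,H]^X$ be the vector of $Q$-values at that action.

## 3 Planning with a Sample of the Past

### 3.1 A Reservoir for the Logits

We replace $\sigma_h$ by a *reservoir* $Y_h=(Y_h^1,\dots,Y_h^k)$ of $k$ feature vectors. Initially every slot holds $f_0$. After step $h<H$, each slot is independently overwritten by $f_h(s_h,a_h,x_h)$ with probability $1/W_{h+1}$. The estimated logits are
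$$\hat\sigma_h(Y)=\frac{W_h}{Wk}\sum_{j=1}^kY^j .$$
Call a process *adapted* if its triples $(s_h,a_h,x_h)$ are generated in any manner from the past, including past reservoirs, while the overwrites use fresh coins.

**Lemma 3.1 (Reservoir Accuracy).** *Let $B\le1$. For every adapted process, every $h\le H$ and every $\delta\in(0,1]$,*
$$\Pr\big(\|\hat\sigma_h-\sigma_h\|_\infty>\delta\big)\le2Xe^{-k\delta^2/16},\qquad \mathbb E\,\mathrm{TV}\big(z(\hat\sigma_h),z(\sigma_h)\big)\le\frac{21}{\sqrt k}.$$

The proof is in Appendix A.2. The usual simulation lemma would require accuracy $\varepsilon/H$, and thus a reservoir larger than the history itself. Our task is to show that accuracy of order $\varepsilon$ is enough.

### 3.2 Pessimistic Dynamic Programming

Let $\operatorname{pen}(q,v)\in[0,\infty]$ be a penalty on context distributions $q$, with $\operatorname{pen}(z(v),v)=0$. Define the backup
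$$\mathcal B(v,Q)=\min_q\,\{\langle q,Q\rangle+\operatorname{pen}(q,v)\}.$$
Starting from $\underline V_{H+1}=0$, the planner computes
$$\underline Q_h(s,Y,a,x)=r_h(s,a,x)+\mathbb E\,\underline V_{h+1}(s',Y'),\qquad \underline V_h(s,Y)=\max_a\mathcal B\big(\hat\sigma_h(Y),\underline Q_h(s,Y,a,\cdot)\big).$$
The expectation is over the transition and the overwrites that follow $(s,a,x)$. The output policy $\pi$ maintains a reservoir from its observations and plays a maximizing action.

A slot has at most $N+1$ possible values. The running time is therefore $N^{O(k)}$ whenever $\mathcal B$ can be computed in polynomial time.

**Lemma 3.2 (Planner Error).** *Suppose that functions $\operatorname{err}_h$ satisfy the following for all $s$, $\sigma\in\mathcal D_h$, $v\in[-B,B]^X$ and $Q\in[0,H]^X$:*

*(a) $\mathcal B(v,Q)\le\langle z(\sigma),Q\rangle+\operatorname{err}_h(\sigma,v)$;*

*(b) $\mathcal B(v,Q_h^*(s,\sigma))\ge V_h(s,\sigma)-\operatorname{err}_h(\sigma,v)$.*

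*If $\sum_h\mathbb E\operatorname{err}_h(\sigma_h,\hat\sigma_h)\le E$ for every adapted process, then $|\underline V_1-V^*|\le E$ and $V^\pi\ge V^*-2E$.*

See Appendix A.3 for the proof. Pessimism makes (a) easy to satisfy for every vector $Q$. It remains to understand how the true optimal values respond to an error in the logits.

### 3.3 Sensitivity to the Logits

The *sensitivity* $m_h$ is the least number such that
$$|\langle z(u)-z(v),Q_h^*(s,\sigma)\rangle|\le m_h\|u-v\|_\infty$$
for all $s$, $\sigma\in\mathcal D_h$ and $u,v\in[-B,B]^X$.

**Lemma 3.3.** *If $B<1$ and $P_h(\cdot\mid s,a,x)$ does not depend on $x$, then $\operatorname{osc}Q_h^*(s,\sigma)\le1/(1-B)$.*

With two states, a single context can decide the rest of the episode, so $m_h$ can be of order $H$. The next lemma, our main structural result, shows that this cannot happen often.

**Lemma 3.4 (Two-State Sensitivity).** *If $S=2$ and $B\le1/25$, then $\sum_{h=1}^Hm_h\le33H$.*

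Both proofs are in Appendix B. A transition is sensitive to the logits only if its outcome is uncertain. With two states, an uncertain transition also shrinks the difference between the values of the states. That difference can be rebuilt only from rewards and from the effect of features, which bounds the total sensitivity.

### 3.4 Combining the Pieces

**Theorem 3.5.** *The planner of Section 3.2 is an $\varepsilon$-planner in each of the following cases.*

1. *$B<1$, the transitions do not depend on the context, and $k=\lceil(42/((1-B)\varepsilon))^2\rceil$. Here $S$ is arbitrary.*
2. *$B\le1/25$, $S=2$, and $k=\lceil16(264/\varepsilon)^2\log(8HX/\varepsilon)\rceil$.*

The first case uses a total variation penalty. The second minimizes over a box of logits, which the threshold rule of Tennenholtz et al. (2023) does exactly. The details are in Appendix A.1. For fixed $B$ and $\varepsilon$, the resulting policies remember only $O(\log N)$ and $O(\log^2N)$ bits of the history, respectively.

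## 4 Lower Bounds

A second state lets the agent wait for one rare context, so the reward can depend on a single logit of its choice. This accounts for the extra logarithm in Theorem 3.5.

**Theorem 4.1.** *Assume ETH. For every $B>0$ there are $\varepsilon,C>0$ such that no algorithm estimates $V^*$ within $\varepsilon H$ on two-state instances in time $N^{\log N/(\log\log N)^C}$.*

A third state lets the environment keep the result of one test while the other two states run another. This breaks the argument behind Lemma 3.4.

**Theorem 4.2.** *For every $B>0$ and $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $V^*\ge(1-\varepsilon)H$ from $V^*\le\varepsilon H$ on three-state instances. This holds even when the reward depends only on the state and the transitions do not depend on the action.*

In the reduction, the agent can tilt the contexts slightly in its favor exactly when a given graph has a large clique. Otherwise, every action sequence tilts them against it. A three-state test amplifies the tilt, and the memory feeds the outcome into the next test until the process locks in. Strong features produce lock-in without any help from the state.

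**Proposition 4.3.** *For every $B>1$ there is $\varepsilon>0$ such that estimating $V^*$ within $\varepsilon H$ is NP-hard with one state.*

All three results are proved in Appendix C.

## 5 Learning

Now let $f$, $r$ and $P$ be unknown, while $\alpha$ and $B$ are known.

**Theorem 5.1.** *Let $B\le1/25$ and $S\le2$. There is a learner that uses $\mathrm{poly}(N/\varepsilon)$ episodes and, with probability at least $0.9$, returns $\pi$ with $V^\pi\ge V^*-\varepsilon H$. Its running time obeys the bounds of Theorem 2.1.*

The proof is in Appendix D. For three states, we obtain a gap between statistical and computational efficiency.

**Corollary 5.2.** *Fix $B,\varepsilon,c>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no learner running in time $\mathrm{poly}(N,K)$ has expected regret at most $(1-\varepsilon)HK+\mathrm{poly}(N)K^{1-c}$ over $K$ episodes on all three-state instances.*

To see this, simulate such a learner for polynomially many episodes on the instances of Theorem 4.2, built with parameter $\varepsilon/8$. Its expected reward per step is at least $3\varepsilon/4$ in one case and at most $\varepsilon/8$ in the other. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. On these instances, the regret bounds of Tennenholtz et al. (2023) are $\tilde O(\mathrm{poly}(N)\sqrt K)$.

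## 6 Related Work

Tennenholtz et al. (2023) is the closest work. We use its model, its sufficient statistic and its threshold rule.

Planning against a softmax learner is known to be hard in repeated games (Assos, Dagan and Rajaraman, 2025), including by reduction from Clique (Overman, 2026). Those results do not confine the logits to a small constant range, and Theorem 3.5 shows that doing so makes the one-state problem easy. Agarwal and Brown (2023) study algorithms and hardness for another model of users with discounted memory. Chen and Mossel (2024) locate a computational phase transition for influence maximization in Ising models, and the feedback in Proposition 4.3 is the classical mean-field Ising interaction. Golowich, Moitra and Rohatgi (2023) obtain quasi-polynomial planning for observable POMDPs from short windows. Our algorithms need no forgetting and allow $\alpha=1$.

Our planner combines reservoir sampling (Vitter, 1985; Aggarwal, 2006), the enumeration of small samples (Lipton, Markakis and Mehta, 2003; Barman, 2015) and robust dynamic programming (Iyengar, 2005).

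The contrast between widths two and three is known for read-once branching programs on independent coins (Brody and Verbin, 2010; Steinberger, 2013). Our amplifier is the tribes function of Ben-Or and Linial (1985). Lemma 3.4 differs from the width-two bounds for coins because the machine is optimally controlled, sees a high-dimensional statistic, and influences its own future inputs.

## 7 Discussion and Future Work

For weak features, the complexity of a logistic DCMDP depends on how much computation its state can perform on the contexts. Any number of states is harmless if the transitions ignore the context, whereas three responsive states rule out every nontrivial efficient guarantee.

Several questions remain. We did not optimize the constant $1/25$, and our results only place the critical strength for two states in $[1/25,1]$. Our reductions use time-dependent dynamics, as the model permits, and the time-homogeneous case may have a different classification. Finally, the exponent $1/\varepsilon^2$ makes our algorithms impractical as they stand.

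---

# Appendix

Appendix A analyzes the planner, and Appendix B bounds the sensitivities. Appendix C contains the reductions. Appendix D treats unknown models.

## A Analysis of the Planner

### A.1 Proof of Theorem 3.5

**Case 1.** Let $\lambda=1/(1-B)$ and $\operatorname{pen}(q,v)=\lambda\,\mathrm{TV}(q,z(v))$. The minimizer moves the mass of a context to a worst context whenever this gains more than $\lambda$. Thus
$$\mathcal B(v,Q)=\sum_xz_x(v)\min\{Q_x,\ \lambda+\min_yQ_y\}.$$
Take $\operatorname{err}_h(\sigma,v)=\lambda\,\mathrm{TV}(z(\sigma),z(v))$. Choosing $q=z(\sigma)$ gives (a) of Lemma 3.2. By Lemma 3.3, $\operatorname{osc}Q_h^*\le\lambda$, so $\mathcal B(v,Q_h^*)=\langle z(v),Q_h^*\rangle$ and (b) follows. By Lemma 3.1 we may take $E=21\lambda H/\sqrt k\le\varepsilon H/2$.

**Case 2.** Let $\delta=\varepsilon/264$, and use a penalty with values in $\{0,\infty\}$ so that
$$\mathcal B(v,Q)=\min\{\langle z(u),Q\rangle:\ u\in[-B,B]^X,\ \|u-v\|_\infty\le\delta\}.$$
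If $\tau$ is this minimum, the minimizers are exactly the minimizers of $\sum_xe^{u_x}(Q_x-\tau)$. One of them takes $u_x$ largest when $Q_x<\tau$ and smallest otherwise. It therefore suffices to try $X+1$ thresholds.

Take $\operatorname{err}_h(\sigma,v)=2\delta m_h+H\mathbf 1\{\|\sigma-v\|_\infty>\delta\}$. If $\|\sigma-v\|_\infty>\delta$, both (a) and (b) are trivial. Otherwise $\sigma$ is feasible, which gives (a). Every feasible $u$ is then within $2\delta$ of $\sigma$, which gives (b). By Lemmas 3.1 and 3.4 we may take
$$E=66\delta H+2H^2Xe^{-k\delta^2/16}\le\varepsilon H/2 .\qquad\square$$

### A.2 Proof of Lemma 3.1

Let $\xi_h=\hat\sigma_h-\sigma_h$, so that $\xi_1=0$. Let $I_{t,j}$ indicate that slot $j$ is overwritten after step $t$, and write $\gamma_t=1/W_{t+1}$. Since $W_{t+1}=\alpha W_t+1$,
$$\xi_{t+1}=\alpha\xi_t+\frac{W_{t+1}}{Wk}\sum_{j=1}^k(I_{t,j}-\gamma_t)\big(f_t(s_t,a_t,x_t)-Y_t^j\big).$$
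Each coordinate $\xi_{h,y}$ is therefore a sum $\sum_{t<h}\sum_jb_{t,j}(I_{t,j}-\gamma_t)$. Each coefficient is determined before its coin is drawn, and
$$|b_{t,j}|\le\frac{2\alpha^{h-1-t}W_{t+1}}{Wk}\le\frac2k,\qquad\sum_{t,j}b_{t,j}^2\gamma_t\le\frac4k\sum_{t<h}\frac{\alpha^{2(h-1-t)}W_{t+1}}{W^2}\le\frac4k.$$
Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, one coin at a time. This gives
$$\mathbb Ee^{\tau\xi_{h,y}}\le e^{4\tau^2/k}\qquad\text{for }|\tau|\le k/2.$$
Taking $\tau=\pm k\delta/8$ and a union bound over $y$ proves the first claim.

Expanding at $\tau=0$ gives $\mathbb E\xi_{h,y}^2\le8/k$. Along the segment from $\sigma_h$ to $\hat\sigma_h$, the derivative of $z_y$ is $z_y(\xi_{h,y}-\langle z,\xi_h\rangle)$, and $z_y\le e^2/X$. Hence
$$\mathrm{TV}(z(\hat\sigma_h),z(\sigma_h))\le\frac{e^2}X\sum_y|\xi_{h,y}|.$$
The expectation is at most $e^2\sqrt{8/k}\le21/\sqrt k$. $\square$

### A.3 Proof of Lemma 3.2

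Since $\min_xQ_x\le\mathcal B(v,Q)\le\max_xQ_x$, all values $\underline Q_h$ lie in $[0,H]$.

First run $\pi$ in the true model. By (a),
$$\underline V_h(s_h,Y_h)\le\mathbb E\big[r_h+\underline V_{h+1}(s_{h+1},Y_{h+1})\mid\text{past}\big]+\operatorname{err}_h(\sigma_h,\hat\sigma_h).$$
Summing over $h$ gives $\underline V_1\le V^\pi+E\le V^*+E$.

Next consider an auxiliary adapted process. It plays $a_h=a_h^*(s_h,\sigma_h)$, and it draws $x_h$ from a distribution $q_h$ that attains the minimum in $\mathcal B(\hat\sigma_h,\underline Q_h(s_h,Y_h,a_h,\cdot))$. Let
$$R=\mathbb E\sum_h\big(r_h+\operatorname{pen}(q_h,\hat\sigma_h)\big).$$
The definition of $\underline V_h$ gives $\underline V_h(s_h,Y_h)\ge\langle q_h,\underline Q_h(s_h,Y_h,a_h,\cdot)\rangle+\operatorname{pen}(q_h,\hat\sigma_h)$. Summing yields $\underline V_1\ge R$. By (b),
$$\langle q_h,Q_h^*\rangle+\operatorname{pen}(q_h,\hat\sigma_h)\ge\mathcal B(\hat\sigma_h,Q_h^*)\ge V_h(s_h,\sigma_h)-\operatorname{err}_h(\sigma_h,\hat\sigma_h).$$
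Summing yields $R\ge V^*-E$. Both claims follow. $\square$

## B Sensitivity Bounds

For $\psi\in\mathbb R^X$, let $\operatorname{dev}_u(\psi)=\mathbb E_{x\sim z(u)}|\psi_x-\langle z(u),\psi\rangle|$. This is a seminorm in $\psi$. If $\psi\in[0,1]^X$ has mean $p$, convexity gives $\operatorname{dev}_u(\psi)\le2p(1-p)$. In particular, $\operatorname{dev}_u(\psi)\le\operatorname{osc}(\psi)/2$ for every $\psi$.

The derivative of $\langle z(u),\psi\rangle$ in direction $v$ is $\operatorname{Cov}_{z(u)}(v,\psi)$. Therefore
$$m_h\le\sup\{\operatorname{dev}_u(Q_h^*(s,\sigma)):\ s,\ \sigma\in\mathcal D_h,\ u\in[-B,B]^X\}.\tag{1}$$

Let $L_h$ be the Lipschitz constant of $V_h(s,\cdot)$ on $\mathcal D_h$ in $\|\cdot\|_\infty$, maximized over $s$. Compare $V_h(s,\sigma)$ with the value of the action $a_h^*(s,\sigma)$ at another point $\sigma'$. The change in the context distribution contributes at most $m_h\|\sigma-\sigma'\|_\infty$, and the change in the next logits contributes at most $\alpha L_{h+1}\|\sigma-\sigma'\|_\infty$. Thus
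$$L_h\le m_h+\alpha L_{h+1},\qquad\text{and so}\qquad L_h\le\sum_{t=h}^H\alpha^{t-h}m_t.\tag{2}$$

Set $c_h=1+2BL_{h+1}/W$. Since $\alpha\sigma\in\mathcal D_{h+1}$, we can write
$$Q_h(s,\sigma,a,x)=\sum_{s'}P_h(s'\mid s,a,x)V_{h+1}(s',\alpha\sigma)+\mathrm{rem}(s,\sigma,a,x).\tag{3}$$
The remainder always lies in $[-BL_{h+1}/W,\ 1+BL_{h+1}/W]$, an interval of length $c_h$.

### B.1 Proof of Lemma 3.3

The first term of (3) does not depend on $x$. Hence $\operatorname{osc}Q_h^*\le c_h$, and (1) gives $m_h\le c_h/2$. Let $c=\max_hc_h$. By (2), $L_{h+1}\le Wc/2$, so $c\le1+Bc$. $\square$

### B.2 Proof of Lemma 3.4

Label the states $0$ and $1$, and write $\lceil p\rfloor=\min\{p,1-p\}$. Fix $h$.

**Step 1: the best chance of reaching a state.** For a target state $i$, define
$$q_s^i(\sigma)=\max_a\sum_xz_x(\sigma)P_h(i\mid s,a,x),$$
$$d^i(\sigma)=q_1^i(\sigma)-q_0^i(\sigma),\qquad\nu^i=\lceil q_0^i(0)\rfloor+\lceil q_1^i(0)\rfloor .$$
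For $0\le p'\le p\le1$ we have $1-(p-p')\ge\lceil p\rfloor+\lceil p'\rfloor$. Hence $|d^i(0)|\le1-\nu^i$.

Every $z_x(\sigma)$ is within a factor $e^{2B}$ of $z_x(0)$. The same therefore holds for both $q_s^i$ and $1-q_s^i$. With $\rho=e^{2B}-1$, this gives
$$\lceil q_s^i(\sigma)\rfloor\le e^{2B}\nu^i,\qquad|d^i(\sigma)-d^i(0)|\le\rho\nu^i .\tag{4}$$
Let $I^i$ be the smallest closed interval containing $0$ and all values $d^i(\sigma)$. Its length is at most $1-(1-2\rho)\nu^i$.

**Step 2: a potential.** Define
$$D_h^i=\sup_{\sigma\in\mathcal D_h}\big(V_h(i,\sigma)-V_h(1-i,\sigma)\big)_+,\qquad\Phi_h=D_h^0+D_h^1,\qquad G_h=\nu^0D_{h+1}^0+\nu^1D_{h+1}^1.$$
Then $\Phi_h$ is the length of the smallest closed interval containing $0$ and all differences $V_h(1,\sigma)-V_h(0,\sigma)$.

Given $\sigma$, let $i$ maximize $V_{h+1}(\cdot,\alpha\sigma)$, and let $\Delta\in[0,D_{h+1}^i]$ be its advantage over the other state. Equation (3) becomes
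$$Q_h(s,\sigma,a,x)=V_{h+1}(1-i,\alpha\sigma)+\Delta P_h(i\mid s,a,x)+\mathrm{rem}(s,\sigma,a,x).\tag{5}$$
Average over $x$ and maximize over $a$. We find that $V_h(1,\sigma)-V_h(0,\sigma)$ is within $c_h$ of $\Delta d^i(\sigma)$, which lies in $D_{h+1}^iI^i$. Both intervals $D_{h+1}^iI^i$ contain $0$, so the length of their union is at most the sum of their lengths. Hence
$$\Phi_h\le\Phi_{h+1}-(1-2\rho)G_h+2c_h.$$
Since $\Phi_{H+1}=0$ and $\Phi_1\ge0$,
$$\sum_hG_h\le\frac2{1-2\rho}\sum_hc_h.\tag{6}$$

**Step 3: the optimal action.** Keep $\sigma$, $i$ and $\Delta$ as above. Fix $s$, and let
$$p(u)=\sum_xz_x(u)P_h(i\mid s,a_h^*(s,\sigma),x).$$
Optimality and (5) give $0\le\Delta\,(q_s^i(\sigma)-p(\sigma))\le c_h$. With (4), this yields $\Delta\lceil p(\sigma)\rfloor\le e^{2B}G_h+c_h$. For $u\in[-B,B]^X$ we have $\lceil p(u)\rfloor\le e^{4B}\lceil p(\sigma)\rfloor$. By (5), $\operatorname{dev}_u(Q_h^*)\le2\Delta\lceil p(u)\rfloor+c_h/2$. So (1) gives
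$$m_h\le2e^{6B}G_h+(2e^{4B}+\tfrac12)c_h .\tag{7}$$

**Step 4: closing the loop.** For $B\le1/25$, inequalities (6) and (7) give
$$\sum_hm_h\le\Big(\frac{4e^{6B}}{1-2\rho}+2e^{4B}+\frac12\Big)\sum_hc_h\le9\sum_hc_h.$$
By (2), $\sum_hL_{h+1}\le W\sum_hm_h$, so $\sum_hc_h\le H+2B\sum_hm_h$. Therefore $\sum_hm_h\le9H/(1-18B)\le33H$. $\square$

## C Reductions

In Theorems 4.1 and 4.2 we may decrease $B$, so we take it to be rational and at most $1$.

### C.1 Proof of Theorem 4.1

A *free game* has question sets $\mathcal I,\mathcal J$, an answer set $\Sigma$, and payoffs $R(i,j,a,b)\in[0,1]$. Its value is
$$\omega=\max_{a(\cdot),\,b(\cdot)}\mathbb E_{i,j}\,R(i,j,a(i),b(j)),$$
where $i$ and $j$ are independent and uniform. Aaronson, Impagliazzo and Moshkovitz (2014) prove the following for an absolute constant $\varepsilon_0>0$. A 3SAT formula of size $n$ can be mapped, in time $2^{\sqrt n\,\mathrm{polylog}\,n}$, to a free game with $\omega=1$ if it is satisfiable and $\omega\le1-\varepsilon_0$ otherwise.

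Given such a game, take action set $\Sigma$, context set $(\mathcal J\times\Sigma)\cup\{\star\}$, states $\{0,1\}$ with $s_1=0$, and reward $\mathbf 1\{s=1\}$. Set $\alpha=1$, $f_0=0$ and $H=2\ell|\mathcal J|$, where $\ell$ is a multiple of $|\mathcal I|$.

During the first half of the episode the state stays at $0$, and an index $i_h$ cycles through $\mathcal I$. The feature of action $a$ is $B\,R(i_h,j,a,b)$ in coordinate $(j,b)$, and $0$ in coordinate $\star$. In the second half all features vanish. The logits there are constant:
$$\sigma_\star=0,\qquad\sigma_{(j,b)}=\frac B2R_j(b),\qquad\text{where }R_j(b)=\frac2H\sum_{h\le H/2}R(i_h,j,a_h,b).$$
The first-half actions define a randomized strategy for the first player. Hence $\mathbb E_j\max_bR_j(b)\le\omega$, and equality is attainable.

The second half has one block of length $\ell$ for each $j\in\mathcal J$. In block $j$ under action $b$, state $0$ moves to $1$ exactly when $x=(j,b)$. State $1$ moves to $0$ exactly when $x=\star$.

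Condition on the first half. Let $p_j=\max_bz_{(j,b)}(\sigma)$ and $p_\star=z_\star(\sigma)\ge1/(3X)$. Let $n_1$ be the expected time spent in state $1$ during block $j$. The numbers of moves in the two directions differ by at most one. So every policy satisfies $n_1p_\star\le(\ell-n_1)p_j+1$, and playing the best $b$ gives $n_1p_\star\ge(\ell-n_1)p_j-1$.

Write $\operatorname{sig}(t)=1/(1+e^{-t})$. The best value of $n_1/\ell$ is thus within $3X/\ell$ of
$$\frac{p_j}{p_j+p_\star}=\operatorname{sig}\Big(\frac B2\max_bR_j(b)\Big).$$
If $\omega=1$, then $V^*/H\ge\frac12\operatorname{sig}(B/2)-3X/\ell$. If $\omega\le1-\varepsilon_0$, concavity of $\operatorname{sig}$ on $[0,\infty)$ gives $V^*/H\le\frac12\operatorname{sig}(B(1-\varepsilon_0)/2)+3X/\ell$.

The main terms differ by at least $B\varepsilon_0/20$. Taking $\ell=O(|\mathcal I|X/(B\varepsilon_0))$ leaves a constant gap, and $\log N\le\sqrt n\,\mathrm{polylog}\,n$. For large $C$, a running time of $N^{\log N/(\log\log N)^C}$ would be $2^{o(n)}$, contradicting ETH. $\square$

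### C.2 Three Lemmas

Take an instance of Clique with vertex set $[n]$, adjacency matrix $\mathbf A$ and target size $r\ge2$. Define
$$\eta=\frac1{2r(r-1)},\qquad\mathbf G=\mathbf A-\Big(1-\frac1r-\eta\Big)\mathbf 1\mathbf 1^{\!\top}.$$
The actions are the vertices. The contexts are the triples $y=(\varsigma,\chi,i)\in\{\pm1\}^2\times[n]$, and we call $\varsigma(y)=\varsigma$ the *sign* of $y$. Let $v_y=\chi(e_i+\varsigma\mathbf Ge_i)\in[-2,2]^n$.

Fix $0<\delta\le\eta/4$ and an integer $T\ge\sqrt{16r/\eta}$. Set
$$\alpha=1-\frac1T,\qquad\theta=\frac{\delta^2\eta}{48n},\qquad\mu_h=\frac1T\sum_{t=1}^{h-1}\alpha^{h-1-t}e_{a_t}.$$

**Lemma C.1 (Tilt).** *If the logits are $\sigma_y=u\,\varsigma(y)+\delta\langle v_y,\mu_h\rangle$, the mean sign is $\tanh(u+\phi(\mu_h))$ for a function $\phi$ with the following properties at every $h>T$.*

- *If there is an $r$-clique, cycling through its vertices gives $\phi(\mu_h)\ge3\theta$.*
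- *Otherwise, every action sequence gives $\phi(\mu_h)\le-3\theta$.*

*Proof.* Summing the softmax weights over $\chi$ and $i$ gives $\phi=\frac12\log(Z_+/Z_-)$, where
$$Z_\pm=\frac1n\sum_i\cosh\big(\delta\mu_i\pm\delta(\mathbf G\mu)_i\big)\in[1,2].$$
For $|a|,|b|\le\delta$ we have $|\sinh a\sinh b-ab|\le|ab|\delta^2/2$. Since $\|\mu\|_1\le1$ and $\|\mathbf G\mu\|_\infty\le1$,
$$Z_+-Z_-=\frac2n\sum_i\sinh(\delta\mu_i)\sinh(\delta(\mathbf G\mu)_i)=\frac{2\delta^2}n\big(\mu^\top\mathbf G\mu+\mathrm{rem}\big),\qquad|\mathrm{rem}|\le\frac{\delta^2}2\le\frac\eta{16}.$$
For $h>T$, we have $\|\mu_h\|_1\ge1/2$.

If there is no $r$-clique, the theorem of Motzkin and Straus (1965) gives $\mu^\top\mathbf A\mu\le(1-\frac1{r-1})\|\mu\|_1^2$ for all $\mu\ge0$. Hence $\mu^\top\mathbf G\mu\le-\eta/4$.

If the agent cycles through an $r$-clique, the weights of its vertices differ by at most $1/T$, because each difference is an alternating sum of decreasing terms. Then
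$$\mu^\top\mathbf G\mu=\Big(\frac1r+\eta\Big)\|\mu\|_1^2-\|\mu\|_2^2\ge\frac\eta4-\frac r{T^2}\ge\frac{3\eta}{16}.$$

In both cases $Z_+-Z_-$ has the required sign, and $|\phi|\ge|Z_+-Z_-|/4\ge\delta^2\eta/(16n)=3\theta$. $\square$

**Lemma C.2 (Three-State Test).** *For an integer $w\ge1$, let $g(u)=w\tanh u/(2+w\tanh u)$. There is a finite sequence of transition kernels on $\{-1,0,1\}$ that read only the signs of the contexts and end in a state $O\in\{\pm1\}$, with the following properties for all $u\ge0$.*

- *If every sign has conditional mean at least $\tanh u$, then $\mathbb EO\ge g(u)$.*
- *If every sign has conditional mean at most $-\tanh u$, then $\mathbb EO\le-g(u)$.*

*Proof.* Choose finitely many rationals $\beta_i\in(0,1]$, all but the last equal to $1$, with $\prod_i(1-\beta_i2^{-w})=1/2$. The first step resets the state to $-1$. Round $i$ then has three parts:

1. One step sends $-1$ to $0$ with probability $\beta_i$.
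2. Each of the next $w$ steps sends $0$ to $-1$ if the sign is negative.
3. One step sends $0$ to $1$.

In all other cases the state is unchanged.

The output is monotone in the signs. By coupling, it suffices to consider independent signs that are positive with probability $p=(1\pm\tanh u)/2$. Let $\varrho=(2p)^w$. Then
$$\Pr(O=-1)=\prod_i(1-\varrho\beta_i2^{-w}).$$
By Bernoulli's inequality, this is at most $2^{-\varrho}$ when $\varrho\ge1$, and at least $2^{-\varrho}$ when $\varrho\le1$.

Let $t=w\tanh u$. In the first case $\varrho\ge1+t$, so $\mathbb EO\ge1-2^{-t}\ge t/(2+t)$. In the second case $\varrho\le1/(1+t)$ and $2^\varrho\le1+\varrho$, so $-\mathbb EO\ge2/(1+\varrho)-1\ge t/(2+t)$. $\square$

**Lemma C.3 (Lock-In).** *Let $g:[0,\infty)\to[0,1]$ be concave and nondecreasing, with $g(0)=0$. Let $b\in(0,2]$ and $0<\theta\le u_*$ satisfy $b\,g(2u_*)\ge2u_*$. For $\gamma\in(0,1)$ and an adapted sequence $O_j\in\{\pm1\}$, define*
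$$U_1=0,\qquad U_{j+1}=(1-\gamma)U_j+\gamma bO_j.$$
*Suppose that $\mathbb E[O_j\mid\text{past}]\ge g(U_j+2\theta)$ whenever $U_j+2\theta\ge0$. Then for $1+u_*/(\gamma\theta)\le j\le J$,*
$$\mathbb EO_j\ge g(u_*)-4Je^{-\theta^2/(8\gamma)}.$$

*Proof.* Define $\bar U_j$ by the same recursion, with $O_j$ replaced by its conditional mean. The difference $U_j-\bar U_j$ is a sum of martingale differences whose squared ranges total at most $16\gamma$. By the Azuma–Hoeffding inequality, $|U_j-\bar U_j|\le\theta$ for all $j\le J$, except with probability $2Je^{-\theta^2/(8\gamma)}$.

Work on this event. By concavity, $bg(u)\ge u$ on $[0,2u_*]$. If $0\le\bar U_j\le u_*$, then $b\,\mathbb E[O_j\mid\text{past}]\ge bg(\bar U_j+\theta)\ge\bar U_j+\theta$, so $\bar U_{j+1}\ge\bar U_j+\gamma\theta$. If $\bar U_j\ge u_*$, the conditional mean is at least $g(u_*)$, and $\bar U_{j+1}\ge u_*$.

Thus $\bar U_j\ge u_*$ throughout the stated range, where the conditional mean of $O_j$ is at least $g(u_*)$. The exceptional event lowers the expectation by at most twice its probability. $\square$

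### C.3 Proof of Theorem 4.2

Let $u_*=B/16$. Choose $w$ so that the function $g$ of Lemma C.2 has $g(u_*)\ge1-\varepsilon$. Let $\ell_0$ be the length of the test, and let $\ell=\lceil\ell_0/\varepsilon\rceil$. These numbers depend only on $B$ and $\varepsilon$.

Use the actions and contexts of Appendix C.2, with
$$\delta=\min\{B,\eta\}/4,\qquad T=\lceil C\theta^{-3}\rceil,\qquad J=\lceil T/(\varepsilon\theta)\rceil,\qquad H=T+J\ell .$$
Here $C=C(B,\varepsilon)$ is large enough that $T\ge\sqrt{16r/\eta}$, $\ell/T\le\theta$ and $4Je^{-\theta^2T/(8\ell)}\le\varepsilon$. All these quantities are polynomial in $n$.

**The instance.** An episode has $T$ warm-up steps, in which the state does not move, followed by $J$ blocks of length $\ell$. Block $j$ runs the test for $\ell_0$ steps and then holds its output $O_j$ as the state. The reward is $\mathbf 1\{s=1\}$. Let $f_0=0$ and
$$f_h(s,a,x)_y=\frac WT\Big(\delta\,v_y(a)+\frac B2\,s\,\varsigma(y)\,\mathbf 1\{h\text{ is a holding step}\}\Big).$$
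Since $W\le T$, the features lie in $[-B,B]^X$.

**The dynamics.** The logits have the form $u_h\varsigma(y)+\delta\langle v_y,\mu_h\rangle$, with $|u_h|\le B/2$. Let $U_j$ be the value of $u_h$ at the start of block $j$. Then $U_1=0$ and $U_{j+1}=(1-\gamma)U_j+\gamma bO_j$, where
$$\gamma=1-\alpha^\ell\in\Big[\frac1T,\frac\ell T\Big],\qquad b=\frac B2\cdot\frac{1-\alpha^{\ell-\ell_0}}{1-\alpha^\ell}\in\Big[\frac B4,\frac B2\Big].$$
We have $bg(2u_*)\ge B/8=2u_*$ and $\theta\le u_*$. Throughout the test in block $j$, $|u_h-U_j|\le\ell/T\le\theta$.

**The two cases.** Suppose there is an $r$-clique, and let the agent cycle through it. By Lemma C.1, every sign in test $j$ has conditional mean at least $\tanh(U_j+2\theta)$. Lemma C.2 then verifies the hypothesis of Lemma C.3. Thus $\mathbb EO_j\ge1-2\varepsilon$ for all $j\ge1+T/\theta$.

Suppose there is no $r$-clique. Under every policy, these conditional means are at most $\tanh(U_j-2\theta)$. The same argument applied to $(-O_j,-U_j)$ gives $\mathbb EO_j\le-1+2\varepsilon$ for all $j\ge1+T/\theta$.

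The warm-up, the tests and the earlier blocks occupy an $O(\varepsilon)$ fraction of the episode. So $V^*\ge(1-O(\varepsilon))H$ in the first case and $V^*\le O(\varepsilon)H$ in the second, with absolute implied constants. Rescaling $\varepsilon$ completes the proof. $\square$

### C.4 Proof of Proposition 4.3

Choose a rational $b\in(1,\min\{B,2\})$, and a rational $u_*\in(0,1]$ with $b\tanh(2u_*)\ge2u_*$. Take a rational $\delta$ within a constant factor of, and at most, $\min\{\eta/4,\,u_*,\,(B-b)/2\}$. Choose $T$ and $J$ as in Appendix C.3, with $\ell=1$.

Use one state and the reward $\mathbf 1\{\varsigma(x)=1\}$. Replace the state term in the features by $b\,\varsigma(x)\varsigma(y)\mathbf 1\{h>T\}$. By Lemma C.1, Lemma C.3 applies with $g=\tanh$, $\gamma=1/T$ and $O_j=\pm\varsigma(x_{T+j})$.

If there is an $r$-clique, then $V^*/H\ge(1+\tanh u_*)/2-O(\varepsilon)$. Otherwise, $V^*/H\le(1-\tanh u_*)/2+O(\varepsilon)$. For small $\varepsilon$ the gap is a positive constant. $\square$

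## D Proof of Theorem 5.1

We treat $S=2$, which includes $S=1$ as far as estimation is concerned. Let $\zeta$ be a small constant multiple of $\varepsilon/H$. Call $(h,i)$ *reachable* if some policy has $\Pr(s_h=i)\ge\zeta$. Below, "polynomial" means polynomial in $N/\varepsilon$.

**Exploration.** We build action sequences $\pi_{h,i}$, starting from empty sequences $\pi_{1,i}$. Let $p_{h,i}$ be the probability that $\pi_{h,i}$ reaches $(h,i)$.

Consider the $2A$ one-action extensions of $\pi_{h,0}$ and $\pi_{h,1}$. By sampling, choose $\pi_{h+1,i}$ among them so that its probability of reaching $(h+1,i)$ is within $\tau$ of the best. With probability $0.99$, all these choices succeed using $\mathrm{poly}(N/\tau)$ episodes. Then $p_{h,0}+p_{h,1}\ge1-2\tau$, so one of the two is at least $1/3$ when $\tau\le1/6$.

Define
$$\overline q_t(s,i)=\max_a\max_u\langle z(u),P_t(i\mid s,a,\cdot)\rangle,\qquad\underline q_t(s,i)=\max_a\min_u\langle z(u),P_t(i\mid s,a,\cdot)\rangle,$$
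where $u$ ranges over $[-B,B]^X$. Changing $u$ changes the odds of an event by a factor of at most $e^{4B}\le2$. Hence $\underline q\ge\overline q/(2-\overline q)\ge\overline q^{\,2}$. By construction, for both values of $s$,
$$p_{t+1,i}\ge p_{t,s}\,\underline q_t(s,i)-\tau.\tag{8}$$

Fix a reachable $(h,i)$, and let $\zeta'=\zeta/(2H)$. Build a path backwards from $i_h=i$ as follows. If some state $s$ has $\overline q_t(s,i_{t+1})<\zeta'$, let $i_t$ be the other state and continue. Otherwise stop. Let $t_0$ be the earliest index defined. Along this path, every policy satisfies
$$\Pr(s_{t+1}=i_{t+1})\le\Pr(s_t=i_t)\,\overline q_t(i_t,i_{t+1})+\zeta'.$$
A policy witnessing reachability therefore has
$$\Pr(s_{t_0}=i_{t_0})\prod_{t=t_0}^{h-1}\overline q_t(i_t,i_{t+1})\ge\zeta/2.$$

If $t_0=1$, this forces $i_1=s_1$, so $p_{1,i_1}=1$. If $t_0>1$, both states have $\overline q_{t_0-1}(\cdot,i_{t_0})\ge\zeta'$, and (8) gives $p_{t_0,i_{t_0}}\ge\zeta'^2/3-\tau$. In either case, iterating (8) yields
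$$p_{h,i}\ge\zeta'^2\zeta^2/12-H\tau.$$
Take $\tau=\zeta'^2\zeta^2/(24H)$.

Let $\pi_{\exp}$ choose $(h,i)$ uniformly, follow $\pi_{h,i}$, and then act uniformly at random. Every context has conditional probability at least $1/(2X)$. So $\pi_{\exp}$ visits each $(h,s,a,x)$ with $(h,s)$ reachable with at least inverse-polynomial probability.

**Estimation.** Run $\pi_{\exp}$ for $K$ episodes. For polynomial $K$, with probability $0.99$, empirical averages estimate $r$ and $P$ within $\zeta$ at all these tuples, the latter in total variation.

The negative log-likelihood of an episode's contexts is convex in the features. Its gradient has norm at most $2H$, and the box of admissible features has polynomial diameter. By the $O(\sqrt K)$ regret of projected online gradient descent (Zinkevich, 2003), the averaged iterate $f'$, with logits $\sigma'_h$, satisfies
$$\mathbb E\sum_h\mathrm{KL}\big(z(\sigma_h)\,\|\,z(\sigma_h')\big)\le\mathrm{poly}(N)/\sqrt K$$
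on a fresh episode of $\pi_{\exp}$.

All context probabilities are at least $1/(2X)$, so $\operatorname{osc}(\sigma_h-\sigma'_h)\le4X\,\mathrm{TV}(z(\sigma_h),z(\sigma_h'))$. Moreover, $f_0-f_0'=W(\sigma_1-\sigma_1')$, and for $h<H$,
$$(f_h-f_h')(s_h,a_h,x_h)=W\big[(\sigma_{h+1}-\sigma'_{h+1})-\alpha(\sigma_h-\sigma'_h)\big].$$
Apply Pinsker's inequality, Markov's inequality and the bound on visitation probabilities. For polynomial $K$, with probability $0.99$, the feature error has oscillation at most $\zeta$ for $f_0$ and for every tuple with $(h,s)$ reachable and $h<H$.

**Planning.** Under any policy, the true process visits an unreachable pair with probability at most $2H\zeta$. Until then, the true and estimated one-step laws differ by $O(\zeta)$ in total variation. All policy values therefore agree within $O(H^2\zeta)\le\varepsilon H/4$. The estimated model has feature strength at most $B$ and the same number of states. Applying Theorem 3.5 to it with accuracy $\varepsilon/2$ completes the proof. $\square$
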